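# The Price of Not Knowing the Failure Budget in Failure-Aware Placement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In failure-aware placement, $N$ identical tasks are placed on machines, and an adversary then disables failure domains of total weight at most $W$. Korupolu and Rajaraman showed that when the domains form one hierarchy and everything is fractional, a single placement is optimal for every $W$. We ask what it costs not to know $W$ when domains overlap, as network and power domains do, or when tasks are indivisible.

For arbitrary overlapping domains and hierarchical capacities, we determine the worst-case cost exactly. Against a fractional adversary, one placement is within a factor $e$ of optimal for all $W$ if it may be fractional, and within a factor $4$ if it must be integral. For equal weights, the factor $4$ also holds against an integral adversary. All three bounds are tight. In each of these models, $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ placements suffice, and are sometimes needed, to come within $1+\varepsilon$ of optimal for every $W$, whatever the size of the instance. The fractional ratio $e+\varepsilon$ is attained in polynomial time. The integral bounds are existential in general.

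We also show that the fractional factor is at most $2$ for two hierarchies. For one hierarchy, we analyze a discrete version of Generalized Spreading, a question left open by Korupolu and Rajaraman. Its worst-case ratio over all budgets of a fractional adversary is exactly $4/3$.

## 1. Introduction

A machine in a data center can fail together with the other machines on its switch, on its power feed, or running its firmware. These groups cut across one another [5]. A scheduler that spreads a job over them has to guard against incidents of unknown size, and the best placement for small incidents may be a poor one for large incidents.

Korupolu and Rajaraman [11] model the size of an incident by the budget $W$ of an adversary. They prove that if the failure domains form a tree, their Generalized Spreading algorithm finds a fractional placement that is optimal for all $W$ at once. The scheduler then has no need to estimate $W$. This theorem depends on having a single tree and divisible tasks, and it fails if either assumption is dropped.

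This paper asks how much of it survives. *Is there always one placement, or a short list of placements, that is nearly optimal for every budget?* To our knowledge this question has not been studied. We show that the answer is yes for any pattern of overlap among the failure domains, provided the capacities remain hierarchical.

### 1.1 Problem Setup

Let $M$ be a set of machines. A *hierarchy* is a laminar family of subsets of $M$. For $x\in\mathbb R_{\ge0}^M$, write $x(S)=\sum_{i\in S}x_i$ and $|x|=x(M)$.

We are given a hierarchy $\mathcal C$ containing $M$, with integer capacities $C_S$ and $C_M=N\ge1$. A *partial placement* is a vector $x\ge0$ with $x(S)\le C_S$ for all $S\in\mathcal C$. It is a *placement* if $|x|=N$. We assume that an integral placement exists.

The *failure domains* are an arbitrary family $\mathcal F$ of subsets covering $M$, with weights $w_D>0$. Let $w_{\min}$ and $w_{\rm tot}$ be the smallest and the total weight. An *attack* with budget $W$ is a vector $a\in[0,1]^{\mathcal F}$ with $\sum_D a_Dw_D\le W$. It destroys
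$$\sum_{i\in M} x_i\,\min\Big\{1,\sum_{D\ni i}a_D\Big\}$$
tasks of $x$. The *loss* $A_W(x)$ is the maximum of this quantity over the permitted attacks. On a single hierarchy, this is the adversary of [11]. We study three models.

| Model | Placements | Attacks | Weights | Budgets |
|---|---|---|---|---|
| fractional | fractional | fractional | arbitrary | real $W>0$ |
| mixed | integral | fractional | arbitrary | real $W>0$ |
| integral | integral | integral | all equal to 1 | integer $W\ge1$ |

In each model, $\mathrm{OPT}(W)$ is the least loss of a permitted placement.

The *density* of a domain $D$ is $x(D)/w_D$, and the *load* $\|x\|$ is the largest density. The loss is monotone, subadditive and convex in $x$, and it is at most $\min\{|x|,W\|x\|\}$. Hence, in all three models,
$$A_W(x)\le W\|y\|+|x|-|y|\qquad\text{whenever }0\le y\le x. \tag{1}$$
Also,
$$A_V(x)\ge (V/W)\,A_W(x)\qquad\text{for }V\le W. \tag{2}$$
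To see (2), scale a fractional attack by $V/W$, or keep a random $V$ of the $W$ domains of an integral attack. Every placement loses all $N$ tasks at budget $w_{\rm tot}$, so we may assume $W\le w_{\rm tot}$. Then (2) gives $\mathrm{OPT}(W)\ge NW/w_{\rm tot}$.

### 1.2 Overview of results and techniques

**Definition 1 (Price of an unknown budget).** *A set of placements, or portfolio, has ratio $c$ if for every budget $W$ one of its members has loss at most $c\cdot\mathrm{OPT}(W)$. The price of $k$ placements is the supremum, over all instances, of the best ratio of a portfolio of size $k$.*

**Arbitrary failure domains.** Our first result settles the case $k=1$.

**Theorem 1.** *The price of one placement is exactly $e$ in the fractional model, and exactly $4$ in the mixed and integral models. (Sections 2 and 3)*

The integral case can be stated without reference to failures. Given a hypergraph and hierarchical quotas, one can choose $N$ vertices so that, for every $W$ at once, the most that $W$ edges can cover is within a factor $4$ of the minimum possible.

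In the fractional model, ratio $e+\varepsilon$ is attained in polynomial time. Ratio $4$ is attained in polynomial time if $\mathcal F$ is the union of two hierarchies, one of which forms a hierarchy together with $\mathcal C$. For general $\mathcal F$, our integral bounds are existential.

A portfolio lets a scheduler prepare its options before $W$ is known. Solving the problem on a geometric grid of budgets gives ratio $1+\varepsilon$ with about $\varepsilon^{-1}\log(w_{\rm tot}/w_{\min})$ placements. We remove all dependence on the instance.

**Theorem 2.** *As $k\to\infty$, the price of $k$ placements is $1+(1+o(1))\frac{\ln k}{k}$ in the fractional model, and $1+\Theta(\frac{\log k}{k})$ in the mixed and integral models. (Sections 2 and 3)*

The upper bounds rest on one observation: a good placement for a given budget is a part of small load plus a remainder that is written off. Parts whose loads are far apart can be merged into one placement at little cost. The lower bounds come from a single family of instances in which every placement encodes a strategy for online bidding.

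**Failure domain hierarchies.** Better ratios are possible when the domains come from few hierarchies. These need not be aligned with $\mathcal C$.

**Theorem 3.** *In the fractional model, if $\mathcal F$ is a union of $d$ hierarchies, then some placement $P$ satisfies $A_W(P)\le\mathrm{OPT}(dW)\le d\cdot\mathrm{OPT}(W)$ for all $W$. For $d=2$, the price of one placement lies between $12/11$ and $2$. (Section 4.1)*

Section 4.3 of [11] proposes running Generalized Spreading one whole task at a time, and leaves its analysis open. The guarantee proved there for integral placements holds in expectation against an adversary who does not see the placement. We analyze the version that compares subtrees by the load they would have *after* receiving the next task, which we call Discrete Spreading. Our adversary sees the placement.

**Theorem 4.** *Suppose that $\mathcal F\cup\mathcal C$ is a hierarchy. In the mixed model, Discrete Spreading has ratio $4/3$, and this bound is tight for the algorithm. Against integral attacks with arbitrary weights, it is within $8/3$ of the best integral placement for every $W\ge\max_Dw_D$. (Section 4.2)*

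Section 2.3 shows that no constant ratio is possible if capacities are imposed on two crossing hierarchies, or if integral attacks are combined with arbitrary weights and arbitrary budgets.

### 1.3 Related work

**Failure-aware placement.** The closest result is Theorem 5 of [11], which gives ratio $1$ in the fractional model when $\mathcal F\cup\mathcal C$ is a hierarchy. Mills, Chandrasekaran and Mittal [13] optimize a lexicographic measure of single-domain failures on trees, and prove that problem NP-hard for overlapping domains. The case $d=1$ of Theorem 3 is not new. It also follows from Nakamura's universal pair of bases of two polymatroids [14] (see [8]). Our proof for general $d$ adapts the construction of lexicographically optimal bases [7].

**Online bidding.** The constants $4$ and $e$ are the optimal deterministic and randomized ratios for online bidding [6]. Combining solutions of geometrically growing cost is a standard technique for incremental problems [6, 12]. We use that technique, and the two single-bidder calculations in Section 2.2 are variants of those in [6]. Our contribution is the reduction in each direction between bidding and failure budgets, with no loss in the constants even for integral placements and attacks. Interleaving $k$ geometric sequences is known from contract scheduling [3], and dualizing a budgeted adversary is standard in robust optimization [4].

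**Simultaneous approximation.** Goel and Meyerson [9] study solutions that are good for all top-$k$ norms. Gupta, Moondra and Singh [10] study portfolios for such families of norms, with sizes that grow with the dimension. Alghouass, Balkanski, Goyal and Megow [1] give makespan schedules on identical machines that are robust for every uncertainty budget. These results do not cover the loss from overlapping domains.

## 2. Lower bounds

### 2.1 Encoding bids in placements

Fix numbers $0<b_1<\dots<b_n$. A *strategy* $p$ consists of probability vectors $p_1,\dots,p_n$, where $p_l$ is supported on $\{l,\dots,n\}$. It is *deterministic* if every $p_l$ is a point mass. Define
$$\mathrm{cost}_j(p)=\sum_{i=1}^n b_i\max_{l\le j}p_{l,i}.$$

**Lemma 1.** *For rational $b_1,\dots,b_n$ and any $\delta>0$, there are an instance with unit weights and integer budgets $W_1,\dots,W_n$ with the following property. In each model, every placement $P$ yields a strategy $p$, deterministic if $P$ is integral, such that*
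$$\frac{A_{W_j}(P)}{\mathrm{OPT}(W_j)}\ge(1-\delta)\frac{\mathrm{cost}_j(p)}{b_j}\qquad\text{for all }j.$$

**Proof.** Scale the $b_i$ to positive integers, and take an integer $K\ge\max\{2,nb_n,2/\delta\}$. For each $l\le n$, create $m_l=K^{2(n-l)+2}$ racks of *type* $l$. Such a rack has capacity $1$ and contains one machine of each *color* $i\in\{l,\dots,n\}$. Let $N=\sum_lm_l$, so that every placement fills every rack. The failure domains are all sets containing exactly $b_i$ machines of color $i$ for every $i$. Let $W_j=m_j/K$.

Consider an integral placement that uses color $j$ in every rack of type at most $j$. Its part in those racks has load at most $b_j$. The other racks hold at most $2W_j/K$ tasks. By (1),
$$\mathrm{OPT}(W_j)\le(1+2/K)\,b_jW_j.$$

Now take any placement $P$. Let $p_{l,i}$ be the average, over racks of type $l$, of the amount placed on color $i$. This is a strategy. An integral attack with budget $W_j$ can destroy any $b_iW_j$ machines of each color $i$, for all colors simultaneously. For $l\le\min\{i,j\}$, we have $m_l\ge KW_j\ge nb_iW_j$. So the $b_iW_j$ fullest machines of color $i$ hold at least $b_iW_jp_{l,i}$ tasks. Summing over colors gives $A_{W_j}(P)\ge W_j\,\mathrm{cost}_j(p)$.

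If $P$ is integral, replace $p_l$ by a point mass on the color $i$ used most often in racks of type $l$. At least $m_l/n\ge b_iW_j$ machines of that color hold a whole task, for every $j\ge l$. So the same inequality holds. □

### 2.2 Lower bounds in Theorems 1 and 2

We apply Lemma 1 with $b_j=q^j$ and $q=1+1/s$, for a positive integer $s$, and let $\delta\to0$. It remains to bound the costs of strategies.

**One fractional placement.** Suppose that $\mathrm{cost}_j(p)\le cb_j$ for all $j$. Write
$$\max_{l\le j}p_{l,i}=\sum_{t\le j}z_{t,i},$$
where $z_{t,i}\ge0$, and $z_{t,i}=0$ for $t>i$. Since $p_j$ is a probability vector, $\sum_{t\le j\le i}z_{t,i}\ge1$ for each $j$. Summing over $j$ gives
$$\sum_{t\le i}(i-t+1)z_{t,i}\ge n.$$
Add the inequalities $\mathrm{cost}_j(p)/b_j\le c$ for $j=1,\dots,n$, together with $s$ further copies of the last one. The coefficient of $z_{t,i}$ is
$$\sum_{j=t}^nq^{i-j}+sq^{i-n}=sq^{i-t+1}\ge (es\ln q)(i-t+1),$$
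because $e^u\ge eu$. Thus $c(n+s)\ge ens\ln q$. Letting $n\to\infty$ and then $s\to\infty$ shows that the price is at least $e$.

**One integral placement.** Suppose that a deterministic strategy has $\mathrm{cost}_j(p)\le cb_j$ for all $j$, with $c<4$. Choose $s$ so that $\gamma=cq<4$. Put $i_0=0$, and let $i_{h+1}$ be the atom of $p_{i_h+1}$. Then $i_0<i_1<\dots<i_m=n$ for some $m$.

Let $S_h=b_{i_1}+\dots+b_{i_h}$, with $S_0=0$. The cost bounds at $j=i_h+1$ give $S_1\le\gamma$ and $S_{h+1}\le\gamma(S_h-S_{h-1})$ for $h\ge1$. The ratios $u_h=S_{h+1}/S_h>1$ therefore satisfy $u_1\le\gamma$ and
$$u_h\le\gamma(1-1/u_{h-1})\le(\gamma/4)\,u_{h-1}.$$
So $m$ is bounded in terms of $\gamma$. But $q^n\le S_m\le\gamma^m$, which is false for large $n$. The price is therefore at least $4$ in the mixed and integral models.

**Portfolios.** Let $n=k+1$, and let $s$ be the least integer with $s\ln(s+1)\ge k$. Then $s=(1+o(1))k/\ln k$ and $q^k\le s+1$.

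Some member of a portfolio of size $k$ must serve two budgets $W_j$ and $W_{j'}$ with $j<j'$. Suppose that its strategy has cost at most $(1+\eta)b_j$ at $j$, and at most $(1+\eta)b_{j'}$ at $j'$. Put $t=b_{j'}/b_j\in[1+1/s,\,s+1]$ and $\mu=\sum_{i\ge j'}p_{j,i}$. We have
$$\mathrm{cost}_j(p)\ge(1-\mu)b_j+\mu b_{j'},\qquad \mathrm{cost}_{j'}(p)\ge(1-\mu)b_j+b_{j'}.$$
Hence $\mu\le\eta/(t-1)$ and $1-\mu\le\eta t$. Adding these,
$$1\le\eta\Big(t+\frac1{t-1}\Big)\le\eta(s+2),$$
since the convex function in parentheses equals $s+1+1/s$ at both ends of the range of $t$. In all three models, the price of $k$ placements is thus at least
$$1+\frac1{s+2}=1+(1-o(1))\frac{\ln k}{k}.\qquad\square$$

### 2.3 Two restrictions that cannot be dropped

**Crossing capacities.** Let the machines be the edges of a cycle of length $2N$. Give the two edges at each vertex a joint capacity of $1$. These constraints form two hierarchies. Every fractional placement is $\alpha M_1+(1-\alpha)M_2$, where $M_1,M_2$ are the two perfect matchings.

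The failure domains are the single machines. One edge of $M_1$ has weight $1$, its other edges have weight $N^2$, and the edges of $M_2$ have weight $N$. Against fractional attacks, $\mathrm{OPT}(1)\le1/N$ and $\mathrm{OPT}(N^2)\le2$. The placement above loses at least $\alpha$ and $(1-\alpha)N$ at these two budgets. Its ratio is at least $N/3$.

**Integral attacks with unequal weights.** Take one machine of weight $2$ and capacity $N$, and $N$ machines of weight $1$ and capacity $1$. Since $\mathrm{OPT}(1)=0$, a placement with finite ratio uses only the first machine. At budget $2$ it loses $N$ tasks, while $\mathrm{OPT}(2)\le2$.

## 3. Upper bounds for arbitrary failure domains

### 3.1 Merging partial placements

To *add* a partial placement $y$ to a partial placement $z$, visit the machines in any order, and raise $z_i$ toward $\max\{z_i,y_i\}$ as far as the capacities allow. To *merge* $y_1,\dots,y_m$, start from $0$, add them in order, and finally add any integral placement.

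**Lemma 2.** *Merging $y_1,\dots,y_m$ gives a placement $P$, which is integral if all the $y_j$ are. In each model, for every $j$ and $W$,*
$$A_W(P)\le W\sum_{i<j}\|y_i\|+A_W(y_j)+N-|y_j|.$$

**Proof.** Let $z'$ be the result of adding $y$ to $z$. Every machine with $z'_i<y_i$ lies in a set of $\mathcal C$ that $z'$ fills. The maximal filled sets are disjoint. On each of them $z'(S)=C_S\ge y(S)$, and outside them $z'\ge y$. Hence $|z'|\ge|y|$. In particular, $P$ is a placement. Adding clearly preserves integrality.

The vector $z_j$ reached after adding $y_j$ satisfies $z_j\le P$, $z_j\le y_1+\dots+y_j$, and $|P-z_j|\le N-|y_j|$. The bound follows from monotonicity and subadditivity of the loss. □

### 3.2 Fractional placements

**Lemma 3.** *Against fractional attacks, $A_W(x)=\min_{0\le y\le x}\big(W\|y\|+|x|-|y|\big)$.*

**Proof.** The loss is the maximum of $\sum_ix_if_i$ over $a,f\ge0$ with $f_i\le1$, $f_i\le\sum_{D\ni i}a_D$ and $\sum_Dw_Da_D\le W$. The dual program minimizes $\lambda W+|u|$ over $\lambda,u,y\ge0$ with $u+y\ge x$ and $y(D)\le\lambda w_D$. We may take $y\le x$ and $u=x-y$. □

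**The construction.** Fix an integer $k\ge1$ and reals $q>1$ and $b_0>0$. For $t\ge0$, put $b_t=b_0q^t$, and let $y_t$ be a largest partial placement of load at most $b_t$. Once $b_t\ge N/w_{\min}$, the vector $y_t$ is a placement, so only finitely many $t$ matter. For each residue $r$ modulo $k$, let $P^r$ be the merge of the $y_t$ with $t\equiv r$, in increasing order of $t$.

Fix $W$. By Lemma 3, some partial placement $y$ satisfies $\mathrm{OPT}(W)=W\|y\|+N-|y|$. Let $t\ge0$ be least with $b_t\ge\|y\|$, so that $b_t\le q\|y\|+b_0$. For every $u\ge t$ we have $|y_u|\ge|y|$. Lemma 2 then gives, for $r\equiv u$,
$$A_W(P^r)\le W\sum_{v\le u,\ v\equiv r}b_v+N-|y|. \tag{3}$$
Recall also that $Wb_0\le(b_0w_{\rm tot}/N)\,\mathrm{OPT}(W)$.

**One placement.** Take $q=1+1/k$ and $b_0=N/(kw_{\rm tot})$, and let $P$ be the average of the $P^r$. Average (3) over $u=t,\dots,t+k-1$. Since
$$\frac1k\sum_{v<t+k}b_v\le b_{t+k}=q^kb_t\le eb_t,$$
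convexity gives $A_W(P)\le e(1+2/k)\,\mathrm{OPT}(W)$. The set of placements is compact and the loss is continuous. Letting $k\to\infty$ therefore yields a placement of ratio $e$.

**Portfolios.** Take $q=(k+1)^{1/k}$ and use (3) with $u=t$. The sum there is at most $(1+1/k)b_t$. Letting $b_0\to0$ and using compactness again, we obtain $k$ placements with ratio
$$(1+1/k)(k+1)^{1/k}=1+(1+o(1))\frac{\ln k}{k}.$$
This proves the fractional cases of Theorems 1 and 2. □

**Computation.** By Lemma 3, $\mathrm{OPT}(W)$ is the value of a linear program, and the condition $A_W(P)\le c\cdot\mathrm{OPT}(W)$ can be written with linear constraints. Impose it for a geometric grid of budgets in $[w_{\min},w_{\rm tot}]$ with step $1+\varepsilon$, and minimize $c$. By (2), the solution has ratio at most $(1+\varepsilon)c$ on that interval. Smaller budgets behave like $w_{\min}$, because $A_W(P)=W\|P\|$ for $W\le w_{\min}$. So one linear program of polynomial size comes within $1+\varepsilon$ of the best ratio for the instance.

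### 3.3 One integral placement

The vector $y$ of Lemma 3 need not be integral, even if $x$ is. We obtain an integral substitute from a greedy attack. The arguments of this subsection and the next apply to both the mixed and the integral model.

**The greedy attack.** Given an integral placement $P^*$, repeatedly choose a domain of largest density and delete all remaining tasks in it, until no tasks remain. Lay the chosen domains along the positive real axis in order, giving $D$ a right-closed interval of length $w_D$. Let $g(u)$ be the density, at the time it was chosen, of the domain at position $u$. Put $g(u)=0$ beyond the last domain. The function $g$ is nonincreasing.

Attacking the domains in this order, the last one possibly in part, shows that
$$A_W(P^*)\ge\int_0^Wg(u)\,du. \tag{4}$$
In the integral model no domain is attacked in part, so (4) holds there too.

For $b>0$, let $\tau$ be the total weight of the domains chosen with density above $b$. Deleting the tasks in those domains leaves an integral partial placement $y$ with
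$$\|y\|\le b,\qquad N-|y|=\int_0^\tau g(u)\,du. \tag{5}$$

**Proof of the upper bound $4$ in Theorem 1.** For each integer $t$, let $y_t$ be a largest integral partial placement of load at most $2^t$. It is $0$ for small $t$ and a placement for large $t$. Let $P$ be the merge of the $y_t$ in increasing order. By Lemma 2,
$$A_W(P)\le2^{t+1}W+N-|y_t|\qquad\text{for all }t\text{ and }W.$$

Fix $W$, and apply the greedy attack to a placement $P^*$ that is optimal for $W$. If $g(W)=0$, then $\mathrm{OPT}(W)=N$ and there is nothing to prove. Otherwise choose $b=2^t$ with $g(W)\le b<2g(W)$. Take $\tau$ and $y$ as in (5). Then $\tau<W$ and $|y_t|\ge|y|$, so
$$A_W(P)\le 2bW+\int_0^\tau g=\int_0^\tau(g+2b)+\int_\tau^W2b.$$
The first integrand is at most $3g$, because $g>b$ on $(0,\tau]$. The second is at most $4g$, because $g\ge g(W)>b/2$ on $(\tau,W]$. By (4), $A_W(P)\le4\,\mathrm{OPT}(W)$. □

In general, computing $y_t$ includes the maximum independent set problem. Suppose, however, that $\mathcal F=\mathcal F_1\cup\mathcal F_2$, where $\mathcal F_1\cup\mathcal C$ and $\mathcal F_2$ are hierarchies. Join their two trees at the machines, and give domain $D$ the capacity $\lfloor2^tw_D\rfloor$. Then $y_t$ is an integral maximum flow, and $P$ is computed in polynomial time.

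### 3.4 Portfolios of integral placements

Let $k$ be large, $\varepsilon=3\ln k/k$ and $q=1+\varepsilon$. Then $q^k\ge1+\varepsilon^{-2}$. As noted in Section 3.2, it suffices to consider budgets in $[w_{\min},w_{\rm tot}]$.

**Grouping the budgets.** Put $W$ in *class* $t$ if $q^{t-1}<\mathrm{OPT}(W)/W\le q^t$. Finitely many classes are nonempty. The function $\mathrm{OPT}(W)/W$ is nonincreasing by (2), and it is continuous in the mixed model. So each nonempty class has a least element.

**A partial placement for each class.** Let $V$ be the least budget in class $t$. Let $P^*$ be optimal for $V$, with loss $F\le q^tV$. Apply (5) with $b=F/(\varepsilon V)$, and call the resulting vector $y_t$. Then $\|y_t\|\le q^t/\varepsilon$.

By (4), $F\ge b\min\{\tau,V\}$, and so $\tau\le\varepsilon V$. The adversary can destroy the deleted domains of $P^*$ and spend the remaining budget against $y_t$. With (2), this gives
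$$F\ge N-|y_t|+A_{V-\tau}(y_t)\ge N-|y_t|+(1-\varepsilon)A_V(y_t).$$
Every $W$ in class $t$ is at least $V$. Using (2) once more,
$$A_W(y_t)+N-|y_t|\le\frac WV\cdot\frac F{1-\varepsilon}\le\frac{Wq^t}{1-\varepsilon}.$$

**Putting it together.** For each residue $r$ modulo $k$, let $P^r$ be the merge of the $y_t$ with $t\equiv r$, in increasing order of $t$. The loads of the vectors that precede $y_t$ sum to at most $q^t/(\varepsilon(q^k-1))\le\varepsilon q^t$. For $W$ in class $t\equiv r$, Lemma 2 gives
$$A_W(P^r)\le Wq^t\Big(\varepsilon+\frac1{1-\varepsilon}\Big)\le(1+O(\varepsilon))\,\mathrm{OPT}(W).$$
This completes the proof of Theorem 2. □

## 4. Failure domain hierarchies

### 4.1 Max-min fairness over several hierarchies

**Proof of Theorem 3.** We fix a placement $P$ and an auxiliary vector $y$ in stages, on growing sets of machines $\emptyset=Z_0\subset Z_1\subset\cdots$.

At stage $j$, each domain $D\not\subseteq Z_{j-1}$ has a positive residual weight $w_D-y(D\cap Z_{j-1})$. Among the placements that agree with the values already fixed, choose $P$ to minimize
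$$\lambda_j=\max_{D\not\subseteq Z_{j-1}}\frac{P(D\setminus Z_{j-1})}{w_D-y(D\cap Z_{j-1})}.$$
Subject to this, make the set of domains attaining the maximum minimal under inclusion. Call these domains *tight*, and let $Z_j$ be their union with $Z_{j-1}$. Fix $P$ on $Z_j\setminus Z_{j-1}$, and put $y=P/\lambda_j$ there. Stop when $P(Z_j)=N$, and set $y=0$ on any remaining machines. Until then, each $\lambda_j$ is positive.

A domain that is not tight keeps a positive residual weight. At the end, $y(D)\le w_D$ for every domain, with equality for those that were tight at some stage. The placement of stage $j$ has value at most $\lambda_j$ at stage $j+1$, so $\lambda_{j+1}\le\lambda_j$.

We claim that $P(Z_j)$ is the least amount that any placement puts in $Z_j$. Suppose that this first fails at stage $j$. View placements as flows on the tree of $\mathcal C$, and decompose the difference between a better placement and the current $P$ into paths that follow the signs of the difference. One of these paths lets us move a small amount from a machine $i\in Z_j$ to a machine $i'\notin Z_j$. The claim for $j-1$ implies $i\notin Z_{j-1}$. Thus $i$ lies in a tight domain of stage $j$, while $i'$ lies in none. The move either lowers $\lambda_j$ or shrinks the set of tight domains, a contradiction.

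The set $Z_j$ is the union of the domains that were tight in the first $j$ stages. Within each hierarchy the maximal such domains are disjoint, so they weigh at most $y(Z_j)$ in total. A budget of $d\,y(Z_j)$ therefore destroys all of $Z_j$. By the claim,
$$\mathrm{OPT}(d\,y(Z_j))\ge P(Z_j).$$

Next apply (1) to the coordinatewise minimum of $P$ and $\lambda_jy$, which has load at most $\lambda_j$. This gives
$$A_W(P)\le P(Z_{j-1})+\lambda_j\big(W-y(Z_{j-1})\big).$$
For $W\in[y(Z_{j-1}),y(Z_j)]$, the right side interpolates linearly between $P(Z_{j-1})$ and $P(Z_j)$. By Lemma 3, $\mathrm{OPT}$ is concave, so the right side is at most $\mathrm{OPT}(dW)$. Beyond the last interval, $\mathrm{OPT}(dW)=N$. Finally, $\mathrm{OPT}(dW)\le d\cdot\mathrm{OPT}(W)$ by (2).

For the lower bound, take five machines and $N=8$, where machines $1$ and $5$ have capacity $2$. The domains $\{1,2\}$ and $\{4,5\}$ have weight $2$. The domains $\{2,3\}$ and $\{3,4\}$ have weight $1$. These four domains form two hierarchies.

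The placement $(2,2,0,2,2)$ shows that $\mathrm{OPT}(1)\le2$. The placement $(2,0,4,0,2)$, with $y=(2,0,1,0,2)$ in (1), shows that $\mathrm{OPT}(4)\le7$. A placement with $P_3=\beta$ has $P_2+P_4\ge4-\beta$. It therefore loses at least $2+\beta/2$ at budget $1$, and at least $8-\beta$ at budget $4$. Its ratio is at least $\max\{1+\beta/4,\,(8-\beta)/7\}\ge12/11$. □

### 4.2 Discrete Spreading

Suppose that $\mathcal F\cup\mathcal C$ is a hierarchy. View it as a tree with the machines as leaves. A node that is not a failure domain has weight $\infty$. Let $C_v\le N$ be the largest number of tasks that the subtree of $v$ can hold. This subsection does not use the assumption that the domains cover $M$.

**The algorithm.** Compute *keys* from the bottom up. For $0\le n\le C_v$, let
$$\ell_v(n)=\max\{a_v(n),\,n/w_v\},$$
and put $\ell_v(C_v+1)=\infty$. Here $a_v(n)=0$ if $v$ is a leaf or $n=0$. Otherwise $a_v(n)$ is the $n$th smallest of the keys $\ell_u(m)$, over children $u$ of $v$ and $1\le m\le C_u$.

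Then give $N$ tasks to the root. A node with $n$ tasks passes one task to a child for each of that child's keys among the $n$ smallest. Ties are broken in a fixed order. Call the result $P$.

Equivalently, each new task descends from the root, always entering the child whose subtree would have the least load after receiving it. On one level, this is the Jefferson–D'Hondt apportionment method [2]. The running time is polynomial in $N$ and the size of the tree.

If $P(v)=n$, then every child $u$ of $v$ satisfies
$$\ell_u(P(u))\le a_v(n)\le\ell_u(P(u)+1),\quad\text{and}\quad a_v(n+1)\le\ell_u(P(u)+1)\ \text{ if }n<C_v. \tag{6}$$
In particular, every density in the subtree of $v$ is at most $\ell_v(n)$.

**Excess.** For $\lambda>0$, let $E_v(x,\lambda)$ be the least amount that must be removed from $x$ to bring all densities in the subtree of $v$ down to at most $\lambda$. Then
$$E_v(x,\lambda)=\max\Big\{x(v)-\lambda w_v,\ \sum_{u\text{ child of }v}E_u(x,\lambda)\Big\},$$
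where the sum is $0$ at a leaf. By Lemma 3, the loss against fractional attacks is
$$A_W(x)=\inf_{\lambda>0}\big(\lambda W+E_{\rm root}(x,\lambda)\big). \tag{7}$$

Fix $\lambda>0$ and any integral placement $P^*$. Write $E_v=E_v(P,4\lambda/3)$ and $E_v^*=E_v(P^*,\lambda)$. Let $\pi(\ell)=\max\{0,1-\lambda/\ell\}$, with $\pi(0)=0$. In the next lemma, $\pi(\ell)$ serves as the price that $P^*$ pays for each extra task in a subtree.

**Lemma 4.** *Let $n=P(v)$ and $n^*=P^*(v)$. For every finite $\ell$ with $\ell_v(n)\le\ell\le\ell_v(n+1)$,*
$$E_v^*\ge\tfrac34E_v+\pi(\ell)(n^*-n).$$

**Proof.** We use induction from the leaves. Write $\pi=\pi(\ell)$ and $w=w_v$.

*Case 1: $E_v=n-\frac43\lambda w>0$.* Put $t=n/(\lambda w)>1$. Since $\ell\ge n/w$, we have $\pi\ge1-1/t$. Hence
$$\pi(n-\lambda w)\ge\lambda w\,\frac{(t-1)^2}{t}\ge\lambda w\Big(\frac{3t}4-1\Big)=\tfrac34E_v,$$
where the second inequality is $(t-2)^2\ge0$. Also $E_v^*\ge\max\{0,n^*-\lambda w\}\ge\pi(n^*-\lambda w)$. The claim follows.

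*Case 2: $n^*>n$ and $\ell\le(n+1)/w$.* Scaling $P$ by $1-\pi$ brings every density in the subtree to at most $\lambda$. So $E_v\le\pi n$. If $\pi>0$, then $w\le n^*/\ell$ gives $E^*_v\ge n^*-\lambda w\ge\pi n^*$. The bound $E_v^*\ge\pi n^*$ is trivial if $\pi=0$. The claim follows.

*Case 3: neither of the above.* Now $E_v=\sum_uE_u$. If $v$ is a leaf, then $n^*>n$ would put us in Case 2. So $n^*\le n$ and $E_v=0$, and the claim is trivial.

Let $v$ be internal. If $n^*\le n$, put $\ell'=a_v(n)\le\ell$. If $n^*>n$, then $n<C_v$ and $\ell>(n+1)/w$. This forces $a_v(n)\le\ell\le a_v(n+1)$, and we put $\ell'=\ell$. In both situations, (6) lets us apply the induction hypothesis with $\ell'$ to every child. Summing,
$$E_v^*\ge\sum_uE_u^*\ge\tfrac34E_v+\pi(\ell')(n^*-n)\ge\tfrac34E_v+\pi(\ell)(n^*-n).\qquad\square$$

**Proof of Theorem 4.** At the root, $n=n^*=N$. Lemma 4 and (7) give
$$A_W(P)\le\tfrac43\lambda W+E_{\rm root}(P,\tfrac43\lambda)\le\tfrac43\big(\lambda W+E_{\rm root}(P^*,\lambda)\big).$$
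Taking the infimum over $\lambda$ yields $A_W(P)\le\frac43A_W(P^*)$ for every $W$.

For tightness, place two tasks on two machines of weights $2+\delta$ and $1$. The algorithm puts both on the first machine, and loses both at budget $2+\delta$. Placing one task on each machine loses $1+(1+\delta)/(2+\delta)$, which tends to $3/2$ as $\delta\to0$.

Now let $A^{\rm int}_W$ denote the loss against integral attacks, and suppose that every domain has weight at most $W$. It suffices to prove $A_W(x)\le2A_W^{\rm int}(x)$. Indeed, this gives
$$A_W^{\rm int}(P)\le A_W(P)\le\tfrac43A_W(P^*)\le\tfrac83A_W^{\rm int}(P^*).$$

Unrolling the recurrence shows that $E_{\rm root}(x,\lambda)$ is the maximum of $x(S)-\lambda w(S)$ over families $S$ of disjoint domains. Use this formula also at $\lambda=0$, and let $\lambda\ge0$ attain the infimum in (7). If $\lambda=0$, some maximizing family has weight at most $W$, and $A_W(x)=A^{\rm int}_W(x)$.

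Otherwise there are maximizing families $S,S'$ with $w(S)\le W\le w(S')$. Within each maximal domain of $S\cup S'$, the two families contribute equally to the objective, since otherwise an exchange would improve one of them. Change $S$ into $S'$ one such domain at a time. We obtain maximizing families $S_1,S_2$ that differ only within one domain $v$ and satisfy $w(S_1)\le W\le w(S_2)$. Then
$$A_W(x)=x(S_2)+\lambda\big(W-w(S_2)\big)\le x(S_2)\le x(S_1)+x(v)\le2A_W^{\rm int}(x).\qquad\square$$

If $W$ is known, domains heavier than $W$ can be given weight $\infty$, since no integral attack can use them. Discrete Spreading is then an $8/3$-approximation for the problem HierRobustFAP of [11], at any depth and for any given budget.

## 5. Conclusions and open problems

With hierarchical capacities, not knowing the failure budget costs only a constant factor in our three models, however the failure domains overlap. A portfolio whose size depends only on $\varepsilon$ reduces this factor to $1+\varepsilon$.

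Several constants remain open. For two hierarchies, the fractional price lies between $12/11$ and $2$. Our lower bounds of $e$ and $4$ use rack capacities, and we do not know the price when only individual machines have capacities. The leading constant in Theorem 2 is determined only for fractional placements. Finally, the two-machine example of Section 4.2 shows that Discrete Spreading can lose a factor $2$ against integral attacks, and it would be interesting to know whether $8/3$ can be improved to $2$.
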